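# When is the likelihood ratio test in mixed linear models liberal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio test on the fixed effects of a Gaussian mixed linear model is generally held to reject too often. We ask when this is true for every design. For linear covariance structures, at interior parameter values and to second order, it is true exactly when the structure is a Jordan algebra. In the usual longitudinal model, with unrestricted random effects covariance, this means that the matrices $Z_i^\top Z_i$ are all equal. Any imbalance admits designs in which the test is conservative. We obtain a corresponding criterion for the Cox–Reid test. We also prove an exact result for models with unrestricted stratum variances, nuisance effects that respect the strata, and one arbitrary tested covariate. At every sample size that leaves two null residual degrees of freedom per stratum, the statistic is stochastically at least as large as $\kappa\chi^2_1$, where $\kappa>1$ is explicit and best possible.

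*Keywords:* Bartlett correction, Fixed effects, Jordan algebra, Likelihood ratio test, Mixed linear models, Stochastic ordering.

## 1. Introduction

Fixed effects in repeated measures studies are often tested by referring the likelihood ratio statistic $LR$ to a $\chi^2$ distribution. Users are warned that the resulting $p$-values are too small. The warning rests largely on simulations, such as those of Pinheiro and Bates (2000) and of Melo, Ferrari and Cribari-Neto (2008). In the latter study the test is oversized in every configuration reported.

Much is known about how to reduce the distortion. Rothenberg (1984) obtained second order size corrections for regression with an estimated covariance matrix; see also Kojima and Kubokawa (2013). Zucker et al. (2000) derived Bartlett corrections for a scalar fixed effect, both for $LR$ and for the statistic $LR_{CR}$ based on the adjustment of Cox and Reid (1987). Melo et al. (2008) treated vector hypotheses and nonlinear covariance structures, and Michael (2026) treated random effects meta-analysis. These results give the correction for a given design. To our knowledge, it has not been asked which covariance structures force it to have the same sign for all designs.

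Less is known in finite samples. With a single unknown variance, an inequality of Wallace (1959) for Student's distribution shows that the test of one coefficient is liberal at all levels. Hájek (1957) bounded Student-type ratios involving several variances, but with fixed weights. When a coefficient is estimated from several error strata, the weights depend on the data, the likelihood can be multimodal, and the null law of $LR$ depends on the unknown variances.

We have two goals. The first is to characterize the linear structures for which the test is always liberal to second order. They turn out to be the quadratic subspaces, or Jordan algebras, of Seely (1971) and Jensen (1988). The link is a theorem on positive projections, for which we refer to Fuglede and Jensen (2013). The second goal is to extend Wallace's inequality to any number of strata.

Section 2 sets out the model. Section 3 determines the signs of the two Bartlett corrections, and Section 4 contains the exact results. Section 5 exhibits a conservative test in a random intercept model, and Section 6 concludes. Proofs are given in four appendices.

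## 2. Mixed linear models

The longitudinal mixed linear model is
$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad i=1,\dots,N,\tag{1}$$
with independent $b_i\sim\mathcal N_q(0,G)$ and $\epsilon_i\sim\mathcal N_{\tau_i}(0,\sigma^2I)$. The $T=\sum\tau_i$ responses have covariance matrix $\Sigma=\operatorname{diag}(Z_iGZ_i^\top+\sigma^2I)$.

More generally, a *covariance structure* is a smooth embedding $\omega\mapsto\Sigma(\omega)$ of an open set into the positive definite $T\times T$ matrices, $T\ge2$. We assume that its image is closed under multiplication by positive scalars. The structure is *linear* if $\Sigma(\omega)=\sum\omega_jQ_j$ with known $Q_j$.

A *design* consists of $s\ge1$ independent copies of the structure and an $sT\times n$ matrix $X=(X_\psi,X_\varsigma)$ of rank $n$, so that
$$Y\sim\mathcal N(X_\psi\psi+X_\varsigma\varsigma,\ I_s\otimes\Sigma(\omega)).$$
Covariates may differ between copies. We test $\mathcal H_0:\psi=0$, where $\psi$ has $p$ components and the nuisance vector $\varsigma$ has $r=n-p$. Other null values reduce to this one by translation.

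Write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$, and let $\|\cdot\|$ be the associated norm. Fix the true $\omega$ and put
$$A_j=\Sigma^{-1/2}\frac{\partial\Sigma}{\partial\omega_j}\Sigma^{-1/2}.$$
After a linear change of parameters, the $A_j$ are orthonormal. Their span $\mathcal A$ contains $I$. Let $\Pi$ be the orthogonal projection of the symmetric matrices onto $\mathcal A$, and define
$$S=\sum_jA_j^2,\qquad B=\sum_j\Sigma^{-1/2}\frac{\partial^2\Sigma}{\partial\omega_j^2}\Sigma^{-1/2}.$$
For linear structures $B=0$. A space of symmetric matrices is a *Jordan algebra* if it is closed under squaring.

Let $K$, $H$ and $R=I-K-H$ be the mutually orthogonal projections for which $K$ projects onto the columns of $\Sigma^{-1/2}X_\varsigma$ and $K+H$ onto those of $\Sigma^{-1/2}X$. Put
$$\Gamma_F=\sum_j\|HA_jF\|^2,\qquad F\in\{H,K,R\}.$$
Then $\Gamma_H+\Gamma_K+\Gamma_R=\langle H,S\rangle$.

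When $s>1$, these definitions and the formulas for $C$ and $C^*$ below are applied to $I_s\otimes\Sigma$. This replaces $A_j$, $S$ and $B$ by $s^{-1/2}I_s\otimes A_j$, $s^{-1}I_s\otimes S$ and $s^{-1}I_s\otimes B$.

## 3. Signs of the corrections

### 3.1. Bartlett correction

Suppose that the whole experiment is repeated independently $k$ times. This gives a smooth curved exponential family. Under $\mathcal H_0$,
$$\Pr(LR>c)=\Pr(\chi^2_p>c)+\frac{C}{kp}\,c\,g_p(c)+o(k^{-1}),\tag{2}$$
where $g_p$ is the $\chi^2_p$ density and $p+C/k$ is the mean of the stochastic expansion of $LR$ to order $k^{-1}$ (Lawley, 1956; Bickel and Ghosh, 1990).

We call the test *liberal to second order* if $C>0$, and *conservative to second order* if $C<0$. At any fixed level, its rejection probability at the true $\omega$ is then respectively above or below the nominal value for all large $k$.

Appendix A puts the correction in the form
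$$C=\Gamma_H+2\Gamma_R+\tfrac12\|\Pi H\|^2+\langle H,\Pi K\rangle-\langle H,B-\Pi B\rangle.\tag{3}$$
For a linear structure, only $\langle H,\Pi K\rangle$ can be negative. This term arises because fitting the nuisance effects biases the standardized covariance estimate by $-\Pi K$. That bias need not be downward in every direction.

Define, for one copy of the structure,
$$\lambda=\min_{|u|=|w|=1}\langle uu^\top,\Pi(ww^\top)\rangle,$$
and let $\mu$ be the largest eigenvalue of $B-\Pi B$. Thus $\mu=0$ in the linear case.

**Theorem 1.** *Fix a covariance structure, the true $\omega$, and $p\ge1$.*

*(a) Every design satisfies*
$$sC\ \ge\ \frac{p(p+2)}{2T}-p\mu+\lambda pr.$$

*(b) There is a constant $c_p$ such that, for each $r\ge0$, some design with $s=p+r$ has $sC=c_p+\lambda pr$.*

*(c) If the structure is linear and $\mathcal A$ is a Jordan algebra, the test is liberal to second order for every design. If $\mathcal A$ is not a Jordan algebra, then $\lambda<0$ and the test is conservative to second order for some design, whether or not the structure is linear.*

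Parts (a) and (b) identify the exact rate at which nuisance effects can lower $sC$. Part (a) also shows that $C>0$ for every linear structure when there are no nuisance fixed effects.

**Corollary 1.** *In model (1), let $G$ range over all positive definite matrices, let each $Z_i$ have rank $q$, and let $T>Nq$. For any true $(G,\sigma^2)$ and any $p$, the test is liberal to second order for every design if and only if*
$$Z_1^\top Z_1=\dots=Z_N^\top Z_N.$$
*Otherwise it is conservative to second order for some design.*

Conservative designs also exist for stationary first order autoregressive errors on three or more occasions, at every value of the autocorrelation; see Appendix C.

### 3.2. Cox–Reid profile likelihood adjustment

The statistic $LR_{CR}$ is computed from $\ell_p(\psi)-\frac12\log|J(\psi)|$, maximized near $\widehat\psi$. Here $\ell_p$ is the profile log-likelihood and $J$ is the observed information for the nuisance parameters. We use the orthogonal parameters $(\xi,\omega)$ of Zucker et al. (2000), where
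$$\xi=\varsigma+(X_\varsigma^\top\Sigma^{-1}X_\varsigma)^{-1}X_\varsigma^\top\Sigma^{-1}X_\psi\psi.$$

Expansion (2) holds for $LR_{CR}$ with a constant $C^*$, defined in the same way (DiCiccio and Stern, 1994). The adjustment depends on how $\Sigma$ is parameterized. For a linear structure in its linear parameters, Appendix B gives
$$C^*=4\langle H,S-\Pi S\rangle+\tfrac12\|\Pi H\|^2-\Gamma_H-4\Gamma_K.\tag{4}$$

**Theorem 2.** *Consider a linear structure in its linear parameters.*

*(a) If $S\in\mathcal A$, every design has $C^*<0$ when $p=1$ and $C^*\le0$ when $p=2$.*

*(b) If $p=2$ and $S\notin\mathcal A$, or if $p\ge3$, some design has $C^*>0$.*

A Jordan algebra always contains $S$. Hence, in the balanced case of Corollary 1 with $p=1$, the adjustment reverses the sign of the second order error in every design.

The two criteria have a geometric meaning. In the Fisher metric on covariance matrices, the second fundamental form of a linear structure is $A\mapsto\Pi(A^2)-A^2$. Theorem 1 requires this form to vanish. Theorem 2, with $p=2$, requires only its trace to vanish.

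*Remark.* For $p=1$, (3) and (4) agree with equations (7) and (9) in the arXiv version of Melo et al. (2008). For $p>1$, the term $P/4$ in those equations should be $P/2-\tau\tau^\top/4$, in their notation. As a check, take $\Sigma=\sigma^2I$, $s=1$ and $p=2$. Then $LR$ is exactly distributed as $T\chi^2_2/(T-n)$, so $C=2(r+2)/T$. Formula (3) gives this value, whereas their equation (7) gives $2(r+3/2)/T$.

## 4. Finite sample behavior

The results of this section involve no approximation. We take $s=1$, so that $T$ is the total sample size.

Let $E_1,\dots,E_d$ be known mutually orthogonal projections with sum $I$ and ranks $T_1,\dots,T_d$. Suppose that
$$\Sigma=\sum_{i=1}^d\sigma_i^2E_i,\tag{5}$$
where the stratum variances range freely over $(0,\infty)^d$. This covers groupwise heteroscedasticity, compound symmetry and orthogonal block structures. In a random effects model, it requires that the likelihood be maximized without the order restrictions that nonnegative variance components would impose on the $\sigma_i^2$.

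**Theorem 3.** *Assume (5). Suppose that the column space of $X_\varsigma$ is invariant under each $E_i$, and that $r_i=\operatorname{rank}(E_iX_\varsigma)\le T_i-2$ for all $i$. Let $p=1$ and*
$$\kappa=\min_i\frac{T_i}{T_i-r_i-1}>1.$$
*Then under $\mathcal H_0$, for every tested covariate and all values of the variances,*
$$\Pr(LR>c)\ \ge\ \Pr(\kappa\chi^2_1>c)\qquad\text{for all }c>0.\tag{6}$$
*No larger constant makes (6) true for every tested covariate.*

The case $d=1$ is Wallace's inequality. For $d>1$, the tested covariate may cut across the strata in any way. Under compound symmetry, for instance, it can be any time-varying treatment, provided each nuisance covariate is either constant or centered within units.

Theorem 3 also covers the common mean of several normal samples with unknown variances. If each sample has at least two observations, the likelihood ratio confidence set undercovers at every confidence level and for all values of the variances.

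The invariance assumption cannot be removed. Consider testing the equality of two normal means, with separate unknown variances and $t\ge3$ observations per sample. Let $S_1,S_2$ be the within-sample sums of squares. Using either sample mean as the common mean gives
$$LR\le t\log\left\{1+\frac{2t(\bar y_1-\bar y_2)^2}{S_1+S_2}\right\}.$$
When the true variances are equal, the ratio is a multiple of an $F_{1,2t-2}$ variable. Hence $\Pr(LR>c)=O(e^{-c(t-1)/t})$, which is smaller than $\Pr(\chi_1^2>c)$ for large $c$.

For vector hypotheses and general Jordan algebras, we prove that the exact Bartlett factor $\mathrm E(LR)/p$ exceeds one.

**Theorem 4.** *Let $\Sigma$ range over all positive definite members of a Jordan algebra $\mathcal V$ containing $I$. Suppose that $n<T$, that the column space of $X_\varsigma$ is invariant under $\mathcal V$, and that the null maximum likelihood estimate exists almost surely. Then under $\mathcal H_0$, for every $X_\psi$,*
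$$\mathrm E(LR)\ \ge\ -T\log(1-p/T)\ >\ p.$$

## 5. A random intercept example

Take a random intercept model with variance ratio $\theta=G/\sigma^2$. Then $\mathcal A$ is spanned by $I$ and
$$L=\operatorname{diag}(g_i\mathbf 1\mathbf 1^\top/\tau_i),\qquad g_i=\frac{\tau_i}{1+\theta\tau_i}.$$
Put $m_1=\sum g_i$ and $m_2=\sum g_i^2$. Let $u$ and $w$ be unit eigenvectors of $L$ with eigenvalues $0$ and $g$. Inverting the Gram matrix of $I$ and $L$ gives
$$\langle uu^\top,\Pi(ww^\top)\rangle=\frac{m_2-gm_1}{Tm_2-m_1^2}.\tag{7}$$
At $g=\max g_i$, this is negative unless all units have the same size.

Suppose that $N_1$ units are observed twice and $N_2$ units nine times. These are the extreme unit sizes in the simulations of Melo et al. (2008). Let $\theta=1/18$, so that the $g_i$ equal $1.8$ and $6$.

We test a time trend, with time centered within units. The nuisance effects are a mean for each of the two groups and $l$ further unit-level covariates that vanish in the first group. All these columns are eigenvectors of $L$ and of $\Sigma$. Thus $\Gamma_R=0$ and $\Gamma_H=\|\Pi H\|^2$, and (3) and (7) give
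$$C=\frac{\frac32m_2+(m_2-1.8m_1)+(l+1)(m_2-6m_1)}{Tm_2-m_1^2}
=\frac{79.2N_2-(2.7+7.56\,l)N_1}{Tm_2-m_1^2}.$$

With only three fixed effects ($l=0$), the test is conservative to second order when $N_1\ge30N_2$. With $l=2$, it suffices that $N_1\ge5N_2$. The effect is small: $C\approx-0.001$ for $N_1=60$, $N_2=12$ and $l=2$. A simulation of the usual size would not detect it.

## 6. Concluding remarks

For linear covariance structures, the likelihood ratio test is liberal to second order in all designs precisely when the structure is a Jordan algebra. For the Cox–Reid test of two restrictions, the corresponding condition for never being liberal is $S\in\mathcal A$. Both statements concern interior parameter values and a fixed design that is replicated many times.

Under the assumptions of Theorem 3, liberality holds at every level and sample size. We have not proved this for $p>1$ or for noncommutative Jordan algebras. It remains open whether $LR$ is stochastically larger than $\chi^2_p$ under the assumptions of Theorem 4.

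## Appendix A. Derivation of $C$

We work in the $k$-fold replicated experiment and put $\varepsilon=k^{-1/2}$. In this appendix and the next, all matrices refer to that experiment, and expectations are taken term by term in stochastic expansions. The right-hand sides of (3) and (4) are divided by $k$ under replication, so it suffices to obtain them up to $o(\varepsilon^2)$.

Standardize so that $Y\sim\mathcal N(0,I)$, the true $\omega$ is $0$, and the $A_j$ are orthonormal. The estimates of $\omega$ are then $O_p(1)$. Derivatives of $\Sigma$ of order $l$ have operator norm $O(\varepsilon^l)$ and Frobenius norm $O(\varepsilon^{l-1})$.

Put $\Delta=\Sigma-I$, $\bar K=I-K$, $v=HY$ and $e=RY$. Let $\Omega_0=(\bar K\Sigma\bar K)^+$ and $\Omega_1=(R\Sigma R)^+$, where $+$ denotes the Moore–Penrose inverse. Maximizing over the fixed effects gives $LR=\min f_0-\min f_1$, where
$$f_0(\omega)=\log|\Sigma|+(v+e)^\top\Omega_0(v+e),\qquad f_1(\omega)=\log|\Sigma|+e^\top\Omega_1e.$$
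Denote the minimizers by $\widehat\omega_0$ and $\widehat\omega_1$.

Expand the two inverses. Terms that do not contain the rank $p$ matrix $H$ cancel, and $W=f_0-f_1$ satisfies
$$W=|v|^2-v^\top\Delta(v+2e)+v^\top\Delta\bar K\Delta(v+2e)+|H\Delta e|^2+O_p(\varepsilon^3).$$
Put $\delta_j=v^\top A_j(v+2e)=O_p(\varepsilon)$. Since $\nabla W=-\delta+O_p(\varepsilon^2)$ and $\nabla^2f_1=I+O_p(\varepsilon)$,
$$\widehat\omega_0-\widehat\omega_1=\delta+O_p(\varepsilon^2),\qquad LR=W(\widehat\omega_1)-\tfrac12|\delta|^2+O_p(\varepsilon^3).\tag{A.1}$$
The vectors $v$ and $e$ are independent, so
$$\tfrac12\mathrm E|\delta|^2=\tfrac12\|\Pi H\|^2+\Gamma_H+2\Gamma_R.\tag{A.2}$$

Let $\mathcal E=ee^\top-R$. The estimate $\widehat\omega_1$ depends only on $e$, and its components are $\langle A_j,\mathcal E\rangle+O_p(\varepsilon)$. It is asymptotically $\mathcal N(0,2I)$, and asymptotically independent of the finitely many linear forms in $\varepsilon^{-1}HA_je$. With $\widehat\Delta=\Delta(\widehat\omega_1)$, it follows that
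$$\mathrm E\,W(\widehat\omega_1)=p-\mathrm E\langle H,\widehat\Delta\rangle+2\Gamma_H+4\Gamma_R+o(\varepsilon^2).\tag{A.3}$$

It remains to find the bias term. Write $\dot\Sigma_j=\partial\Sigma/\partial\omega_j$. Because $\Omega_1\Sigma\Omega_1=\Omega_1$, the likelihood equations are
$$\langle\dot\Sigma_j,\Sigma^{-1}-\Omega_1\rangle+\langle\Omega_1\dot\Sigma_j\Omega_1,\Delta-\mathcal E\rangle=0.$$
The first term is $\langle A_j,H+K\rangle+O_p(\varepsilon^2)$. In the second, expand $\Omega_1\dot\Sigma_j\Omega_1=RA_jR+\sum_l\omega_lU_{jl}+\cdots$, where the $U_{jl}$ are constant and $\|U_{jl}\|=O(\varepsilon)$. This yields
$$\langle A_j,\widehat\Delta\rangle=\langle A_j,\mathcal E-H-K\rangle+\sum_l\langle A_l,\mathcal E\rangle\langle U_{jl}-\Pi U_{jl},\mathcal E\rangle+O_p(\varepsilon^2).$$
The $l$th product has mean $2\operatorname{tr}\{RA_lR(U_{jl}-\Pi U_{jl})\}$. This is $O(\varepsilon^2)$, since $A_l$ is orthogonal to $U_{jl}-\Pi U_{jl}$ and $I-R$ has fixed rank. As $\langle H,A_j\rangle=O(\varepsilon)$,
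$$\mathrm E\langle H,\Pi\widehat\Delta\rangle=-\|\Pi H\|^2-\langle H,\Pi K\rangle+o(\varepsilon^2).$$

The Taylor series of $\Delta-\Pi\Delta$ starts with its quadratic term, and $\widehat\omega_1$ has limiting covariance $2I$. Therefore
$$\mathrm E\langle H,\widehat\Delta-\Pi\widehat\Delta\rangle=\langle H,B-\Pi B\rangle+o(\varepsilon^2).$$
Substituting these two means in (A.3), and using (A.1) and (A.2), gives (3).

## Appendix B. Derivation of $C^*$

Now $\Sigma=I+\sum\omega_jA_j$. For fixed $\psi$, the map $(\varsigma,\omega)\mapsto(\xi,\omega)$ has Jacobian one. It therefore leaves $|J|$ unchanged at the constrained maximum. Taking a Schur complement,
$$\log|J|=\text{constant}+\log|X_\varsigma^\top\Sigma^{-1}X_\varsigma|+\log|\nabla^2f|,$$
where $f$ is $f_0$ with $v+e$ replaced by $z=\bar K(Y-X_\psi\psi)$. We have
$$\partial_j\partial_lf=2z^\top\Omega_0A_j\Omega_0A_l\Omega_0z-\operatorname{tr}(\Sigma^{-1}A_j\Sigma^{-1}A_l),$$
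and $\nabla^2f=I+O_p(\varepsilon)$.

Let $\psi$ move from $\widehat\psi$ to $0$. Then $Rz=e$ stays fixed, and $Hz$ moves from $O_p(\varepsilon)$ to $v$. By (A.1), the estimate of $\Sigma$ changes, to leading order, by $V=\sum\delta_jA_j$. Differentiating the two determinants gives
$$\log|J(0)|-\log|J(\widehat\psi)|=-\langle K,V\rangle+2\sum_jv^\top A_j\bar KA_j(v+2e)-4\langle S,V\rangle+O_p(\varepsilon^3).$$
In the last coefficient, the three factors $\Omega_0$ contribute $-6$ and the two factors $\Sigma^{-1}$ contribute $+2$.

The same calculation shows that the adjustment changes by $O_p(\varepsilon^2)$ per standard error of $\psi$. Replacing $\widehat\psi$ by the adjusted maximizer thus changes the statistic by $O_p(\varepsilon^4)$. Since $\mathrm EV=\Pi H$,
$$C^*=C-\langle K,\Pi H\rangle+2\Gamma_H+2\Gamma_R-4\langle H,\Pi S\rangle.$$
Inserting (3) and $\Gamma_R=\langle H,S\rangle-\Gamma_H-\Gamma_K$ gives (4).

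## Appendix C. Proofs of the second order results

We use the following theorem (Fuglede and Jensen, 2013). *The orthogonal projection onto a space of symmetric matrices containing $I$ preserves positive semidefiniteness if and only if the space is a Jordan algebra.* In our notation, $\lambda\ge0$ if and only if $\mathcal A$ is a Jordan algebra.

Below, $\Pi$, $S$ and $B$ refer to one copy, and $\Pi_s$ is the projection for $s$ copies.

**Proof of Theorem 1.** Choose the basis so that $A_1=I/\sqrt T$. Its contribution to $\Gamma_H+\frac12\|\Pi_sH\|^2$ is $p(p+2)/(2sT)$, and the other contributions are nonnegative.

Let $H_\bullet$ and $K_\bullet$ be the sums of the $s$ diagonal blocks of $H$ and $K$. They are positive semidefinite, with traces $p$ and $r$. Their spectral decompositions give
$$s\langle H,\Pi_sK\rangle=\langle H_\bullet,\Pi K_\bullet\rangle\ge\lambda pr,\qquad \langle H_\bullet,B-\Pi B\rangle\le p\mu.$$
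Part (a) now follows from (3).

For (b), take $s=p+r$ and unit vectors $u,w\in\mathbb R^T$. For $i\le p$, let the $i$th column of $X$ equal $\Sigma^{1/2}u$ on copy $i$ and zero elsewhere. For $i>p$, use $\Sigma^{1/2}w$ in the same way. With $h=\|\Pi(uu^\top)\|^2$,
$$s\Gamma_H=ph,\qquad \Gamma_K=0,\qquad s\Gamma_R=p(u^\top Su-h),\qquad s\|\Pi_sH\|^2=p^2h.$$
Hence
$$sC=p\,u^\top(2S-B+\Pi B)u+\tfrac12p(p-2)h+pr\langle uu^\top,\Pi(ww^\top)\rangle.$$
Choosing $u,w$ to attain $\lambda$ proves (b). Part (c) follows from (a), from (b) with $r$ large, and from the quoted theorem. ∎

**Proof of Corollary 1.** Let $\mathcal V$ be the linear span of the covariance matrices. It contains $I$, and $\mathcal A=\Sigma^{-1/2}\mathcal V\Sigma^{-1/2}$.

A Jordan algebra containing $I$ contains all real powers of its positive definite members. It also contains $UVU$ whenever it contains $U$ and $V$. Since $\Sigma\in\mathcal V$ and $\Sigma^{-1}\in\mathcal A$, if either space is a Jordan algebra then the two coincide. It therefore suffices to examine $\mathcal V$.

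If $Z_i^\top Z_i=F$ for all $i$, then
$$(Z_iGZ_i^\top+aI)^2=Z_i(GFG+2aG)Z_i^\top+a^2I,$$
so $\mathcal V$ is closed under squaring.

Conversely, suppose that $\mathcal V$ is closed under squaring. Then $(Z_iZ_i^\top)^2=Z_iFZ_i^\top+aI$ for some $F$ and $a$ that do not depend on $i$. Some unit has $\tau_i>q$, which forces $a=0$. Full column rank then gives $Z_i^\top Z_i=F$ for all $i$. Theorem 1(c) completes the proof. ∎

**Autoregressive errors.** Here $\Sigma^{-1}$ is proportional to the tridiagonal matrix $F(\rho)$ with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. The space $\mathcal A$ is spanned by $I$ and $F^{-1/2}F'F^{-1/2}$. It is a Jordan algebra only if the latter matrix has at most two distinct eigenvalues.

If $a\rho\ne1$, the tridiagonal matrix $F'-aF$ has nonzero off-diagonal entries, so its nullity is at most one. If $a\rho=1$, it is diagonal and nonsingular. All the eigenvalues are therefore simple, and $\mathcal A$ is not a Jordan algebra when $T\ge3$.

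**Proof of Theorem 2.** By the Cauchy–Schwarz inequality, $\langle H,A\rangle^2\le p\|HAH\|^2$ for every symmetric $A$. If $S\in\mathcal A$, then (4) gives
$$C^*\le(1/2-1/p)\|\Pi_sH\|^2.$$
Also $\Pi_sH\neq0$, because its trace is $p$. This proves (a).

For the design used in Theorem 1(b),
$$sC^*=4p\,u^\top(S-\Pi S)u+\tfrac12p(p-2)h,$$
where $h>0$. The matrix $S-\Pi S$ has trace zero. Its largest eigenvalue is therefore nonnegative, and is positive if $S\notin\mathcal A$. Taking $u$ to be a corresponding eigenvector proves (b). ∎

## Appendix D. Proofs of the finite sample results

Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density. The first inequality in the next lemma is equivalent to that of Wallace (1959). The second is what allows strata to be combined.

**Lemma.** *Let $\nu>0$, let $\eta$ have density $h(z)\propto(\cosh z)^{-\nu}$, and put $\zeta(z)=\Phi^{-1}\{\Pr(\eta\le z)\}$. For $a\ge0$ and all real $z$,*
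$$\zeta(a)^2\le2\nu\log\cosh a,\qquad \zeta(z)+\zeta(2a-z)\le2\zeta(a).$$

**Proof.** The function $\zeta$ is odd and increasing, and $\varphi(\zeta)\zeta'=h$. Logarithmic differentiation gives
$$\zeta''=\zeta'D,\qquad D=\zeta\zeta'-\nu\tanh z.$$
We claim that $D\le0$ on $[0,\infty)$. Clearly $D(0)=0$. The inequality $x\{1-\Phi(x)\}\le\varphi(x)$ gives $\zeta\zeta'\le h(z)/\Pr(\eta>z)$, and this ratio tends to $\nu$. Hence $\limsup_{z\to\infty}D\le0$.

If the claim failed, $D$ would have a positive maximum at some $z>0$. However,
$$D''=3\zeta'^2D+\zeta\zeta'(D^2+D')+2\nu\operatorname{sech}^2z\,\tanh z$$
would be positive there, a contradiction.

Integrating $D\le0$ gives the first inequality. Moreover, $\zeta'$ is even and nonincreasing on $[0,\infty)$. Thus $\zeta(a+t)+\zeta(a-t)$ is nonincreasing in $t\ge0$, which gives the second. ∎

**Proof of Theorem 3.** Let $y_i$ and $x_i$ be the projections of $Y$ and of the tested covariate onto the part of stratum $i$ orthogonal to $X_\varsigma$. This space has dimension $\nu_i+1$, where $\nu_i=T_i-r_i-1\ge1$. By invariance, the nuisance effects can be fitted separately in each stratum. Hence
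$$LR=\sup_\psi\Lambda(\psi),\qquad \Lambda(\psi)=-\sum_iT_i\log\frac{|y_i-\psi x_i|^2}{|y_i|^2}.$$
Strata with $x_i=0$ contribute nothing and are discarded. At least one stratum remains, because $X$ has full rank.

*Step 1: conditioning.* Condition on all the lengths $|y_i|$. The directions of the $y_i$ are independent and uniform. Write the cosine of the angle between $x_i$ and $y_i$ as $\tanh\eta_i$. The cosine has density proportional to $(1-u^2)^{(\nu_i-2)/2}$, so $\eta_i$ has density proportional to $(\cosh z)^{-\nu_i}$.

By continuity and monotonicity, there is a $\psi_c>0$, depending on the data only through the lengths, such that
$$\tanh a_i=\frac{\psi_c|x_i|}{|y_i|}<1,\qquad 2\sum_iT_i\log\cosh a_i=c.$$
We use the identity
$$1-2\tanh a\tanh z+\tanh^2a=\frac{\cosh(z-2a)}{\cosh^2a\,\cosh z}.$$
It gives $\Lambda(\pm\psi_c)=c+F(\pm\eta)$, where
$$F(z)=\sum_iT_i\{\log\cosh z_i-\log\cosh(z_i-2a_i)\}.$$

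*Step 2: two disjoint events.* Since $\log\cosh$ is even and strictly convex, $F$ is strictly increasing in each coordinate and satisfies
$$F(2a-z)=-F(z),\qquad F(z)+F(-z)\le0.$$
The events $\{F(\eta)>0\}$ and $\{F(-\eta)>0\}$ are therefore disjoint. They have the same probability, and each implies $LR>c$. Thus, conditionally,
$$\Pr(LR>c)\ge2\Pr\{F(\eta)>0\}.\tag{D.1}$$

*Step 3: normal scores.* Let $\zeta_i$ be the function in the Lemma for $\nu_i$. Put $\gamma_i=\zeta_i(\eta_i)$ and $m_i=\zeta_i(a_i)$, so that $\gamma$ is a standard normal vector. Define $\widetilde F$ by $\widetilde F(\gamma)=F(\eta)$.

The second inequality of the Lemma says that $\zeta_i^{-1}(2m_i-x)\ge2a_i-\zeta_i^{-1}(x)$. Monotonicity of $F$ and its reflection identity then give
$$\widetilde F(m+x)+\widetilde F(m-x)\ge0\qquad\text{for every vector }x.$$
The zero set of $\widetilde F$ has measure zero, by strict monotonicity. Consequently the set $\{\widetilde F>0\}$ has probability at least $1/2$ under $\mathcal N(m,I)$.

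By the Neyman–Pearson lemma, among all sets with this property, the half-space $\{x:m^\top x>|m|^2\}$ has the smallest $\mathcal N(0,I)$ probability. Hence
$$\Pr\{F(\eta)>0\}\ge1-\Phi(|m|).\tag{D.2}$$
The first inequality of the Lemma gives
$$|m|^2\le2\sum_i\nu_i\log\cosh a_i\le c/\kappa.$$
Together with (D.1) and (D.2), this proves (6) conditionally on the lengths, and hence unconditionally.

*Step 4: sharpness.* Take the tested covariate inside a stratum $i$ that attains $\kappa$. Then $LR=T_i\log(1+t^2/\nu_i)$, where $t$ has Student's distribution with $\nu_i$ degrees of freedom. So $\Pr(LR>c)=O(e^{-c/(2\kappa)})$, which rules out any larger constant. ∎

**Proof of Theorem 4.** As in the proof of Corollary 1, $\mathcal A=\mathcal V$. Let $Q$ project orthogonally onto the complement of the columns of $X_\varsigma$. It commutes with every member of $\mathcal V$.

Put $e=QY$. Since $\Sigma^{-1}$ ranges over an open subset of $\mathcal V$, the null estimate is $\widehat\Sigma=\Pi(ee^\top)$. The density of $e$ on the range of $Q$ is proportional to $\exp\{-\frac12\langle\Sigma^{-1},\widehat\Sigma\rangle\}$. Thus $\widehat\Sigma$ is complete and sufficient for the law of $e$.

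Let $D=\Pi Q$ and $A\in\mathcal V$. The maps $U\mapsto AU+UA$ and $U\mapsto AUA$ are self-adjoint and preserve $\mathcal V$, so they commute with $\Pi$. Applying $\Pi$ to $A^2Q+QA^2-2AQA=0$ gives
$$A^2D+DA^2-2ADA=0.$$
Taking the inner product with $D$ yields $\|AD-DA\|^2=0$. Hence $D$ commutes with $\mathcal V$, and $\Pi(QA)=DA$.

It follows that $\mathrm E\widehat\Sigma=D\Sigma$, so $D$ is invertible. Since $\Pi$ preserves positive semidefiniteness, $0\prec D\preceq I$. The matrix $QD^{-1}\widehat\Sigma$ is unbiased for $Q\Sigma=\mathrm E(ee^\top)$, so completeness gives
$$\mathrm E(ee^\top\mid\widehat\Sigma)=QD^{-1}\widehat\Sigma.$$

Let $\widehat H$ project onto the columns of $\widehat\Sigma^{-1/2}QX_\psi$, and put $U=|\widehat H\widehat\Sigma^{-1/2}e|^2$. Then
$$\mathrm E(U\mid\widehat\Sigma)=\operatorname{tr}(\widehat HD^{-1})\ge p,\qquad |\widehat\Sigma^{-1/2}e|^2=\langle\widehat\Sigma^{-1},\widehat\Sigma\rangle=T.$$
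Restricting the covariance matrix under the alternative to multiples of $\widehat\Sigma$ gives $LR\ge-T\log(1-U/T)$. Jensen's inequality completes the proof. ∎
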